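# What Mini-Batch Support Alignment Measures

Claude

*Autonomous unpublished manuscript*

## Abstract

Adversarial support alignment compares two distributions through a $c$-to-1 assignment between two batches of $n$ discriminator scores. The population cost vanishes on aligned distributions, but the mini-batch cost generally does not. We determine what it measures. For positive, locally Lipschitz densities on a connected domain of any dimension, $n$ times the symmetrized $\infty$-to-1 cost converges to $\sinh D_\infty(p\|q)+\sinh D_\infty(q\|p)$, where $D_\infty$ is the max-divergence. For every finite capacity, the limit again depends only on the two extreme values of $p/q$. When $p/q$ touches the capacity $c$ at a single nondegenerate maximum, the dimension $d$ reappears: the one-sided cost is asymptotic to $(1-\frac2\pi)\frac{c+1}{d+4}\frac{\log n}{n}$. We also compute the limiting expected gradient with history buffers, and show that it retains a pull of order $1/n$ toward distribution alignment.

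## 1. Introduction

Matching two distributions exactly can be harmful, for instance when class proportions differ between domains. Wu et al. (2019) therefore ask only for a bounded density ratio, and Tong et al. (2021; 2022) ask only for equal supports. The latter authors place these goals on one spectrum of relaxed transport problems, which they solve in the 1D output space of a log-loss discriminator. Each score from one batch is assigned to a score from the other, and each target is used at most $c$ times. The case $c=\infty$ is their Adversarial Support Alignment (ASA) method.

Their guarantees concern populations, whereas the algorithm sees finitely many scores. The difference matters. They report that small batches drive ASA toward full distribution alignment, and they counter this with buffers of past scores. Among pairs with population loss zero, ASA thus prefers some to others. *Which discrepancy expresses this preference?*

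In this paper, we answer the question along the whole spectrum. At the support end, the answer is

$$n\cdot(\text{ASA loss on } n \text{ scores})\ \longrightarrow\ \sinh D_\infty(p\|q)+\sinh D_\infty(q\|p).$$

So mini-batch support alignment penalizes exactly the two tolerances that relaxed distribution alignment constrains.

The intuition is a cancellation. If the scores of $q$ have density $\varphi$, a score at $t$ lies about $1/(2n\varphi(t))$ from its neighbor. The scores of $p$ have density $e^t\varphi(t)$, so $\varphi$ drops out. A proof must deal with score laws that vanish at their edges or have atoms, and with the long-range interactions created by finite capacity. At critical capacity these interactions change the rate itself.

The closest rigorous results that we know for capacitated assignment on the line give the order of the cost, for a common sampling law and a fixed fraction of spare capacity (del Barrio & Matrán, 2013; Akbarpour et al., 2021). We obtain limits for two different laws, and an exact constant when the spare capacity vanishes at a point. Appendix A discusses related work, and Appendices B and C contain the proofs.

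## 2. Scores and assignment costs

**Notation.** Let $p,q$ be mutually absolutely continuous distributions on $\mathcal X\subseteq\mathbb R^d$. The optimal log-loss discriminator has logit $g=\log(dp/dq)$ (Goodfellow et al., 2014). We call its values *scores*. The score laws $P=g_\sharp p$ and $Q=g_\sharp q$ satisfy

$$P(dt)=e^t\,Q(dt), \tag{1}$$

which is the logit form of Proposition B.2 of Tong et al. (2021). Let $S$ be their common support and $G$ the distribution function of $Q$. Put

$$t_+=\sup S=D_\infty(p\|q),\qquad t_-=\inf S=-D_\infty(q\|p),$$

where $D_\infty(p\|q)=\log\operatorname{ess\,sup}dp/dq$. The pair is *$(\beta_1,\beta_2)$-aligned* if $p\le(1+\beta_1)q$ and $q\le(1+\beta_2)p$. We write $|\cdot|$ for the Lebesgue measure of a set.

### 2.1. Mini-batch costs

Take independent scores $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$. For $c\in\{1,2,\dots,\infty\}$, define

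$$\widehat D_n^{\,c}=\min_\pi\frac1n\sum_{i=1}^n|X_i-Y_{\pi(i)}|,$$

where $\pi$ takes each value at most $c$ times. The symmetrized cost $\widehat D_n^{\,c_1,c_2}$ is $\widehat D_n^{\,c_1}$ plus the $c_2$-to-1 cost in the opposite direction. The ASA loss is $\widehat D_n^{\,\infty,\infty}$.

We call $(p,q)$ *regular* if $G'(t)>0$ for Lebesgue-almost every $t\in S$. This condition is symmetric in $p$ and $q$. It allows atoms and requires no uniform lower bound on a density.

**Proposition 2.1.** *Suppose $p$ and $q$ have densities that are positive and locally Lipschitz on an open set $\Omega$ with finitely many components, and zero elsewhere. Then $(p,q)$ is regular. If $\Omega$ is connected, $S$ is an interval.*

### 2.2. Local cost

For a bounded measurable function $Z$ on a compact interval $J$, let

$$M_J(Z)=\inf_{U\text{ nondecreasing}}\int_J|Z-U|.$$

Let $\Pi,\Pi'$ be independent unit-rate Poisson counting processes. For finite $c$ and $r>0$, put $Z^r(x)=c\,\Pi(x)-\Pi'(rx)$. The *local cost* at density ratio $r$ is

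$$\psi_c(r)=\lim_{L\to\infty}\frac{\mathbb E M_{[0,L]}(Z^r)}{L}\quad(c<\infty),\qquad \psi_\infty(r)=\frac r2 .$$

**Proposition 2.2.** *For finite $c$ the limit exists. It is positive and finite for $r<c$, and infinite for $r\ge c$. As $r\uparrow c$,*

$$\psi_c(r)\sim K\,\frac{c(c+1)}{c-r},\qquad K=\frac12-\frac1\pi .$$

## 3. Quantifying mini-batch alignment

### 3.1. A universal limit

**Theorem 3.1.** *Let $(p,q)$ be regular, and put $\Lambda=\int_S\psi_c(e^t)\,dt$.*

1. *If $S$ is bounded and $e^{t_+}<c$, then $\Lambda<\infty$ and $n\widehat D_n^{\,c}\to\Lambda$ in $L^1$.*
2. *If $\Lambda=\infty$, then $n\widehat D_n^{\,c}\to\infty$ in probability.*

The integral is with respect to Lebesgue measure. Thus the limit records which values the density ratio takes, and ignores how much probability they carry.

**Corollary 3.2.** *Let $p\ne q$ be as in Proposition 2.1, with $\Omega$ connected. Then, in probability and in expectation,*

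$$n\widehat D_n^{\,c_1,c_2}\longrightarrow\int_{-D_\infty(q\|p)}^{D_\infty(p\|q)}\big[\psi_{c_1}(e^t)+\psi_{c_2}(e^{-t})\big]\,dt .$$

*The limit is finite if and only if $\sup_\Omega p/q<c_1$ and $\sup_\Omega q/p<c_2$. In particular,*

$$n\widehat D_n^{\,\infty,\infty}\longrightarrow\sinh D_\infty(p\|q)+\sinh D_\infty(q\|p)\in(0,\infty]. \tag{2}$$

**Remark 3.2.1.** The proof of Theorem 3.1 uses the discriminator only through (1). It therefore covers any suboptimal discriminator that is calibrated, in the sense that its score laws satisfy (1), provided these laws are regular.

### 3.2. Critical capacity

If $c<e^{t_+}$, the cost does not tend to zero. Indeed, $n\widehat D_n^{\,c}\ge\sum_i f(X_i)-c\sum_jf(Y_j)$ for $f(t)=\min\{1,(t-\log c)_+\}$, and the right side grows linearly by (1). At $c=e^{t_+}$ the population cost is zero, and a third rate appears.

**Theorem 3.3.** *Let $S$ be bounded and $e^{t_+}=c\in\{2,3,\dots\}$. Suppose that near $t_+$ the law $Q$ has a density $\varphi$ with $\varphi(t_+-w)\sim Aw^{\kappa-1}$ as $w\downarrow0$, where $A,\kappa>0$. Then*

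$$\frac{n\widehat D_n^{\,c}}{\log n}\longrightarrow\Big(\frac12-\frac1\pi\Big)\frac{c+1}{\kappa+2}\qquad\text{in }L^1 .$$

**Remark 3.3.1.** Suppose $g$ is bounded, is smooth near a nondegenerate interior maximum $x_0$ with $g(x_0)=\log c$, and stays away from $\log c$ outside each neighborhood of $x_0$. Suppose also that $q$ has a positive continuous density near $x_0$. The Morse lemma and polar coordinates then give $\kappa=d/2$, so the limit is $(1-\frac2\pi)\frac{c+1}{d+4}$. It depends on the data only through the dimension.

## 4. Consequences for adversarial support alignment

ASA differentiates its loss with the discriminator and the stored scores held fixed. Its update therefore need not follow the gradient of (2), and we compute it separately.

Let $p_\theta=p+\theta up+o(\theta)$ and $q_\theta=q+\theta vq+o(\theta)$ in total variation as $\theta\downarrow0$, with $u,v$ bounded. Keep $g$ fixed. Let $V^q$ contain $m$ scores drawn under $q_\theta$ (the batch) and $n-m$ drawn under $q$ (the history), all independent. Define $V^p$ likewise. With this idealized history, the expected objective of Algorithm E.1 of Tong et al. (2021) is

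$$\mathcal L_n(\theta)=\mathbb E_{x\sim p_\theta}\operatorname{dist}(g(x),V^q)+\mathbb E_{y\sim q_\theta}\operatorname{dist}(g(y),V^p),$$

where the expectations also average over $V^p,V^q$. Write $\bar u(t)=\mathbb E_p[u\mid g=t]$ and $\bar v(t)=\mathbb E_q[v\mid g=t]$.

**Theorem 4.1.** *If $(p,q)$ is regular, $g$ is bounded and $m/n\to\lambda\in[0,1]$, then*

$$n\mathcal L_n'(0)\longrightarrow\frac12\int_S\big[e^t(\bar u-\lambda\bar v)+e^{-t}(\bar v-\lambda\bar u)\big]\,dt .$$

*For the mixing path $p_\theta=(1-\theta)p+\theta q$, $q_\theta=(1-\theta)q+\theta p$, the limit is*

$$-\int_S\big[(\cosh t-1)+\lambda(\cosh2t-\cosh t)\big]\,dt,$$

*which is strictly negative whenever $|S|>0$.*

A longer history thus weakens the pull toward distribution alignment in two ways, through the factor $1/n$ and through $\lambda$. It does not remove the pull.

**Effect of a fixed history size.** We complement these limits with bounds that hold for every $n$ and need no regularity. Let $\mathcal D_W^\beta(p,q)$ be the least Euclidean cost of transporting $p$ to a distribution bounded by $(1+\beta)q$ (Wu et al., 2019). Let $\mathcal D_W^{\beta,\beta}$ be the sum over both directions.

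**Proposition 4.2.** *For every $n\geq1$:*

1. *If $\mathcal X$ is bounded, then $\mathcal D_W^{n-1,n-1}(p,q)\le\operatorname{diam}(\mathcal X)\,\mathbb E\widehat D_n^{\,\infty,\infty}$.*
2. *If $p,q$ are $(\beta,\beta)$-aligned, then $\mathbb E\widehat D_n^{\,\infty,\infty}\le12(1+\beta)\log(1+\beta)/n$.*

In this sense, ASA with $n$ scores is relaxed distribution alignment with a tolerance between $n/\log n$ and $n$.

## 5. An example with label shift

Take ten classes with the priors of Tong et al. (2021), proportional to $y^{-\alpha}$ and $(11-y)^{-\alpha}$, where $\alpha>0$. Let both domains have the same class-conditional distributions.

If the classes have disjoint supports, $S$ is finite. The ASA loss is zero once both batches contain every point of $S$, so its expectation is exponentially small in $n$.

Now let the classes be Gaussians with a common covariance, whose means are distinct vertices of a polytope. Then $p/q$ has extremes $10^{\pm\alpha}$, and (2) gives

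$$n\widehat D_n^{\,\infty,\infty}\to10^\alpha-10^{-\alpha}.$$

This limit is the same in every dimension and for every separation of the means. Both representations have equal supports across domains, yet the mini-batch loss strongly prefers the first.

**Limitations.** We treat the absolute distance between scores, and not the squared distance also used by Tong et al. We do not model stale buffer entries or the training of the discriminator. For finite $c$ we have no closed form for $\psi_c$.

## A. Related work

**Mini-batch transport.** The bias of mini-batch Wasserstein losses is studied by Bellemare et al. (2017) and Fatras et al. (2020). Tong et al. (2021; 2022) document the bias of ASA experimentally. We know of no earlier identification of its limit.

**Nearest-neighbor distances.** The local constant $1/(2n\varphi)$ is classical, as are integrated versions under conditions on the density and the exponent (Graf & Luschgy, 2000; Penrose & Yukich, 2011). Our additions at $c=\infty$ are the cancellation through (1), a proof that allows atoms and degenerate densities, and the gradient limit. The domination bound (6) below is a relative of the lemma of Stone (1977).

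**Matching with spare capacity.** Del Barrio & Matrán (2013) prove that incomplete transport between a uniform sample and its law costs order $1/n$ on the line. We borrow their idea of trapping the optimizer between monotone envelopes. Akbarpour et al. (2021) use a random walk to prove an upper bound of this order for two samples with excess supply. Zhai et al. (2024) write the cost as a minimal area and derive approximate formulas for it. The decomposition of line matchings into levels goes back to Karp & Li (1975) and Aggarwal et al. (1995). Approximate additivity is a standard tool for random matching (Barthe & Bordenave, 2013).

## B. Complementary theoretical results

Throughout this appendix $c$ is finite. The functional $M_J$ is 1-Lipschitz on $L^1(J)$, is unchanged by adding a constant to $Z$, and increases with $J$.

### B.1. Assignment as monotone regression

Let $Z$ be bounded and right-continuous on $I=[\sigma,\tau]$. With $s$ ranging over $I$, define

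$$O_I(t)=\sup_{s\le t}Z(s)-\inf_{s\ge t}Z(s),$$

$$R(x)=\int_{s<x}(Z(s)-Z(x))_+\,ds+\int_{s>x}(Z(x)-Z(s))_+\,ds,$$

$$a_z=\min_{x\in I}\Big(|\{s<x:Z(s)>z\}|+|\{s>x:Z(s)\le z\}|\Big).$$

**Lemma B.1.** *We have $M_I=\int_{\mathbb R}a_z\,dz$. The infimum is attained by some $U^*$ with $|Z-U^*|\le O_I$.*

*Proof.* Write $|Z-U|=\int|1_{Z>z}-1_{U>z}|\,dz$. For nondecreasing $U$, each set $\{U>z\}$ is a final segment of $I$. Hence $M_I\ge\int a_z\,dz$.

Let $x_z$ be the smallest minimizer in $a_z$. For $z<z'$, the objective at level $z'$ minus the objective at level $z$ is nonincreasing in $x$. Therefore $x_z\le x_{z'}$, and $U(t)=\sup\{z\in\mathbb Q:x_z<t\}$ attains the bound.

Finally, clip $U(t)$ between the nondecreasing functions $\inf_{s\ge t}Z(s)$ and $\sup_{s\le t}Z(s)$. Since $Z(t)$ lies between them, the error does not increase, and it is now at most $O_I(t)$. The construction is measurable in $Z$. ∎

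**Lemma B.2.** *If points $x_1,\dots,x_k$ cut $I$ into intervals $J_0,\dots,J_k$, then*

$$\sum_i M_{J_i}\le M_I\le\sum_i M_{J_i}+\sum_i R(x_i).$$

*Moreover, $\int_J|Z-U^*|\le M_J+R(x)+R(x')$ for every $J=[x,x']\subseteq I$.*

*Proof.* The lower bound follows by restriction. For a single cut $x$, replace the left optimizer by its minimum with $Z(x)$, and the right optimizer by its maximum with $Z(x)$. The joined function is nondecreasing, and the added error is at most $R(x)$. Induction gives the upper bound, since $R$ only decreases when computed on a subinterval.

For the last claim, cut at $x$ and $x'$. On each of the two outer pieces, the error of $U^*$ is at least the value of $M$ there. Subtract these from the upper bound. ∎

From now on, unless stated otherwise,

$$Z(t)=c\,\#\{j:Y_j\le t\}-\#\{i:X_i\le t\}.$$

**Lemma B.3.** *If all scores lie in $(\sigma,\tau]$, then $M_I\le n\widehat D_n^{\,c}\le M_I+R(\sigma)+R(\tau)$.*

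*Proof.* By integrality of the transportation problem, fractional assignments have the same optimal cost (Tong et al., 2021, Appendix D). Hence

$$n\widehat D_n^{\,c}=\min_\nu W_1\Big(\sum_i\delta_{X_i}+\nu,\ c\sum_j\delta_{Y_j}\Big),$$

where $\nu$ ranges over measures on $I$ of mass $(c-1)n$. For one inequality, take $\nu$ to be the unused capacity. For the other, discard the part of a plan that moves $\nu$.

The $W_1$ distance equals $\int_I|Z-U|$, where $U$ is the distribution function of $\nu$. Up to null sets, these $U$ are exactly the nondecreasing functions with values in $[0,(c-1)n]=[Z(\sigma),Z(\tau)]$. Clipping $U^*$ to this range adds at most $R(\sigma)+R(\tau)$. ∎

### B.2. Tail bounds

**Lemma B.4.** *Let $0<\varepsilon\le c$.*

1. *If $P(s,t]\le(c-\varepsilon)Q(s,t]$, then*
$$\mathbb E(Z(s)-Z(t))_+\le\frac{4c^2}{\varepsilon}\exp\Big(-\frac{\varepsilon^2\,nQ(s,t]}{8c^2}\Big).$$
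*The same holds for $Z^{c-\varepsilon}$, with $t-s$ in place of $nQ(s,t]$.*
2. *If $P\le(c-\varepsilon)Q$ as measures on $J$, then $\mathbb EO_J(t)\le32c^2/\varepsilon$ for all $t\in J$.*

*Proof.* Put $\eta=\varepsilon/(4c^2)$. For binomial or Poisson counts,

$$\log\mathbb Ee^{\eta(Z(s)-Z(t))}\le nQ(s,t]\big[(c-\varepsilon)(e^\eta-1)+e^{-c\eta}-1\big]\le nQ(s,t]\,(-\varepsilon\eta+2c^2\eta^2).$$

Since $x_+\le e^{\eta x}/\eta$, statement 1 follows.

For statement 2, write $O_J(t)$ as the sum of $\sup_{s\le t}(Z(s)-Z(t))$ and $\sup_{s\ge t}(Z(t)-Z(s))$. First give the two samples independent Poisson$(n)$ sizes $N_X,N_Y$. The exponentials of $\eta$ times these differences are then supermartingales as $s$ moves away from $t$. By the maximal inequality, each supremum has mean at most $1/\eta$.

Both suprema are nonnegative, and neither decreases when an $X$ is added or a $Y$ is removed. The event $\{N_X\ge n,\ N_Y\le n\}$ has probability at least $1/4$, because $n$ is a median of Poisson$(n)$. So with fixed sizes, each supremum has mean at most $4/\eta$. ∎

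### B.3. The Brownian constant

Let $W$ be Brownian motion from $0$ with unit drift and unit variance. Put $K(L)=\mathbb EM_{[0,L]}(W)/L$.

**Lemma B.5.** *As $L\to\infty$, $K(L)\to K=\frac12-\frac1\pi$.*

*Proof.* Let $a_z^L$ and $a_z^\infty$ be the level costs of $W$ on $[0,L]$ and $[0,\infty)$. We first compute the mean of

$$a_0^\infty=|\{W\le0\}|+\inf_{x\ge0}\int_0^x\operatorname{sign}W(s)\,ds .$$

We use Itô's excursion theory (Revuz & Yor, 1999, Chapter XII), with the Cameron–Martin factor for the drift. Indexed by local time, the excursions of $W$ from $0$ form a Poisson process stopped at the first infinite excursion. That excursion is positive and arrives at rate 1. Finite excursions of each sign have length intensity $e^{-y/2}(8\pi y^3)^{-1/2}dy$.

The integral of $\operatorname{sign}W$ is monotone during each excursion. Therefore

$$a_0^\infty=T^-_\zeta+\inf_{\ell\le\zeta}V_\ell,\qquad V=T^+-T^- .$$

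Here $\zeta,T^+,T^-$ are independent, $\zeta$ is exponential with mean 1, and $T^\pm$ are subordinators with Laplace exponent $(\sqrt{1+2s}-1)/2$. In particular $\mathbb ET^-_\zeta=\frac12$. The process $V$ is symmetric, with

$$\mathbb Ee^{i\omega V_\ell}=e^{-\ell(\rho(\omega)-1)},\qquad\rho(\omega)=\operatorname{Re}\sqrt{1+2i\omega}.$$

Every integrable Lévy process satisfies $\mathbb E\sup_{\ell\le T}V_\ell=\int_0^T\mathbb E(V_\ell)_+\,d\ell/\ell$ (Spitzer, 1956; Baxter & Donsker, 1957). By symmetry, $\mathbb E(V_\ell)_+=\frac1\pi\int_0^\infty(1-\mathbb Ee^{i\omega V_\ell})\,\omega^{-2}d\omega$. Averaging over $\zeta$ and applying Frullani's integral gives

$$-\mathbb E\inf_{\ell\le\zeta}V_\ell=\frac1\pi\int_0^\infty\frac{\log\rho(\omega)}{\omega^2}\,d\omega=\frac1\pi\int_1^\infty\frac{d\rho}{\rho^2\sqrt{\rho^2-1}}=\frac1\pi .$$

The middle step integrates by parts and uses $\omega=\rho\sqrt{\rho^2-1}$. Thus $\mathbb Ea_0^\infty=K$.

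By the strong Markov property, $a_z^\infty$ has the law of $a_0^\infty$ for every $z\ge0$. Also $a_z^L\le a_z^\infty$, with equality if $W>z$ on $[L,\infty)$. Fix $\delta\in(0,1)$ and apply Lemma B.1.

- Since $\mathbb P(\inf_{[L,\infty)}W>(1-\delta)L)\to1$, levels in $[0,(1-\delta)L]$ contribute $(1-\delta)L(K-o(1))$ to $\mathbb EM_{[0,L]}$.
- Levels in $[0,(1+\delta)L]$ contribute at most $(1+\delta)LK$.
- All other levels contribute at most $\mathbb E\int_0^L[(-W)_++(W-(1+\delta)L)_+]=O(1)$.

Divide by $L$, let $L\to\infty$, and then let $\delta\downarrow0$. ∎

## C. Proofs of the theoretical results

### C.1. Proof of Proposition 2.1

The set $S$ is the union of the closures of the intervals $g(\Omega_i)$, over the components $\Omega_i$. Let $t$ be interior to some $g(\Omega_i)$. Choose a unit-speed polygonal path in $\Omega_i$ from a point where $g<t$ to a point where $g>t$.

The translates of this path by vectors in a small ball stay in a compact subset of $\Omega_i$. There $g$ is Lipschitz and the density of $q$ is bounded below. For a small enough ball and all small $h$, every translate passes from $\{g<t-h\}$ to $\{g>t+h\}$. It therefore spends time at least a constant times $h$ in $\{|g-t|<h\}$.

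Integrating over the translates and applying Fubini's theorem gives $Q(t-h,t+h)\ge\delta h$ for some $\delta>0$. So $G'(t)>0$ whenever it exists, which is almost everywhere. ∎

### C.2. Proof of Proposition 2.2

By Lemma B.2, $L\mapsto\mathbb EM_{[0,L]}(Z^r)$ is superadditive. It is also positive. Hence the limit exists in $(0,\infty]$ and equals the supremum over $L$.

We always have $M_{[0,2L]}\ge\int_0^L(Z^r(x)-Z^r(x+L))_+\,dx$. For $r\ge c$, the mean of the right side is at least of order $L^{3/2}$ by the central limit theorem. Thus $\psi_c(r)=\infty$.

For $r=c-\varepsilon$, Lemma B.4 gives $\mathbb ER(x)\le64c^4/\varepsilon^3$ on any interval. Cutting into pieces of length $L$ yields

$$0\le\psi_c(r)-\frac{\mathbb EM_{[0,L]}(Z^r)}{L}\le\frac{64c^4}{\varepsilon^3L}. \tag{3}$$

In particular $\psi_c(r)<\infty$.

Put $b=c^2+r$ and $L=L'b/\varepsilon^2$. As $\varepsilon\downarrow0$, Donsker's theorem shows that $W_\varepsilon(x)=(\varepsilon/b)Z^r(bx/\varepsilon^2)$ converges in law to $W$ on $[0,L']$. The variables $M_{[0,L']}(W_\varepsilon)\le\int_0^{L'}|W_\varepsilon(x)-x|\,dx$ are bounded in $L^2$, so their means converge. By (3), every limit point of $\varepsilon\psi_c(r)/b$ lies in $[K(L'),K(L')+64/L']$. Let $L'\to\infty$ and apply Lemma B.5. ∎

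### C.3. Proof of Theorem 3.1

Call $t\in S$ *good* if $\varphi=G'(t)$ exists and lies in $(0,\infty)$. Almost every $t\in S$ is good. At a good point, locally uniformly in $x<y$,

$$nQ(t+\tfrac xn,t+\tfrac yn]\to\varphi\,(y-x),\qquad nP(t+\tfrac xn,t+\tfrac yn]\to e^t\varphi\,(y-x). \tag{4}$$

Fix $L>0$ and write $h=L/n$.

**Step 1: the mean for $c=\infty$.** Let $B(s,t)$ be the open interval with center $s$ and radius $|s-t|$. Let $N(t)$ count the indices $i$ for which $B(X_i,t)$ contains no $Y_j$. Each $i$ is counted on an interval of $t$ of length $2\min_j|X_i-Y_j|$. Hence

$$n\widehat D_n^{\,\infty}=\frac12\int N(t)\,dt,\qquad\mathbb EN(t)=n\int\big(1-Q(B(s,t))\big)^nP(ds). \tag{5}$$

For $s>t$ we have $B(s,t)\supseteq(t,s]$. Comparing with the integral of a decreasing exponential gives, for $\alpha>0$ and $y\ge0$,

$$n\int_{s>t+y}e^{-\alpha nQ(B(s,t))}\,Q(ds)\le\alpha^{-1}e^{-\alpha nQ(t,t+y]}. \tag{6}$$

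The mirror bound holds to the left of $t$.

Let $N_L(t)$ count only those indices in $N(t)$ with $|X_i-t|\le h$. At a good $t$, (4) gives

$$\mathbb EN_L(t)\to\int_{-L}^Le^{-2\varphi|x|}e^t\varphi\,dx=e^t(1-e^{-2\varphi L}).$$

Now suppose that $S$ is bounded.

- At a good $t$, (6) gives $\limsup_n\mathbb E(N-N_L)(t)\le2e^{t_+-\varphi L}$. Hence $\mathbb EN(t)\to e^t$.
- For $t\notin S$, compactness gives $\inf_{s\in S}Q(B(s,t))>0$. Hence $\mathbb EN(t)\to0$.
- By (6), $\mathbb EN(t)\le2e^{t_+}$ unless $t$ is an atom. Also $N(t)=0$ if $\operatorname{dist}(t,S)>\operatorname{diam}S$.

Dominated convergence gives $n\mathbb E\widehat D_n^{\,\infty}\to\frac12\int_Se^t\,dt=\Lambda$.

**Step 2: local limits.** Set $\xi(t)=N_L(t)/2$ if $c=\infty$, and $\xi(t)=M_{[t,t+h]}(Z)/h$ otherwise. In both cases,

$$n\widehat D_n^{\,c}\ge\int\xi(t)\,dt .$$

For finite $c$, this follows from Lemma B.3 on a large interval, since $M_{[t,t+h]}\le\int_t^{t+h}|Z-U^*|$.

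Fix a good $t$. The variable $\xi(t)$ is at most a constant times the number of scores within $h$ of $t$, so it is bounded in $L^2$ as $n\to\infty$. For finite $c$, (4) and Poisson convergence show that $x\mapsto Z(t+x/n)-Z(t)$ converges in law in $L^1[0,L]$ to $x\mapsto Z^{e^t}(\varphi x)$. Thus $\mathbb E\xi(t)\to\mathbb EM_{[0,\varphi L]}(Z^{e^t})/(\varphi L)$. Together with Step 1, this gives for every $c$

$$\lim_{L\to\infty}\lim_{n\to\infty}\mathbb E\xi(t)=\psi_c(e^t). \tag{7}$$

**Step 3: the lower bound.** For $H>0$, let $T_n=\int_{S\cap[-H,H]}\min\{\xi(t),H\}\,dt$. Changing one score affects $\xi(t)$ only when $t$ is within $2h$ of its old or new position. So $T_n$ changes by at most $8hH$. The Efron–Stein inequality gives $\operatorname{Var}T_n\le n(8hH)^2\to0$.

Apply Fatou's lemma as $n\to\infty$, then $H\to\infty$, then $L\to\infty$. The $L^2$ bound removes the truncation, and (7) shows that the iterated lower limit of $\mathbb ET_n$ is at least $\Lambda$. Therefore

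$$\mathbb P(n\widehat D_n^{\,c}\le x)\to0\qquad\text{for every }x<\Lambda. \tag{8}$$

This proves statement 2.

**Step 4: the upper bound for finite $c$.** Assume the hypotheses of statement 1. Put $\varepsilon=c-e^{t_+}$ and $I=[t_--1,t_++1]$. Let $f_n(t)=\mathbb E|Z(t)-U^*(t)|$. Lemmas B.1 and B.4 give $f_n\le32c^2/\varepsilon$.

For fixed $x\in I$ we have $\mathbb ER(x)\to0$. Indeed, the expected integrand is zero when the interval between $s$ and $x$ has no $Q$-mass. Otherwise it tends to zero boundedly, by Lemma B.4. Lemma B.3 now gives $n\mathbb E\widehat D_n^{\,c}=\int_If_n+o(1)$.

On each component $J$ of $I\setminus S$ we have $M_J=0$, so $\int_Jf_n\to0$ by Lemma B.2. Since $f_n$ is uniformly bounded, we may sum over the components. Continuity of translations of $1_S$ in $L^1$ then gives

$$n\mathbb E\widehat D_n^{\,c}=\int_S\bar f_n(t)\,dt+o(1),\qquad\bar f_n(t)=\frac1h\int_t^{t+h}f_n .$$

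By Lemma B.2,

$$\bar f_n(t)\le\mathbb E\xi(t)+\frac nL\big(\mathbb ER(t)+\mathbb ER(t+h)\big).$$

Fix a good $t$ and let $x\in\{t,t+h\}$. Lemma B.4 gives

$$n\mathbb ER(x)\le\frac{4c^2}{\varepsilon}\int_{\{y:\,x+y/n\in I\}}\exp\Big(-\frac{\varepsilon^2\,n|G(x+y/n)-G(x)|}{8c^2}\Big)dy .$$

Here $n|G(x+y/n)-G(x)|\to\varphi|y|$. This quantity is also at least $\delta|y|-O(1)$, uniformly in $n$ and $y$, where

$$\delta=\inf_{s\in I\setminus\{t\}}\frac{|G(s)-G(t)|}{|s-t|}>0 .$$

Dominated convergence gives $\limsup_n n\mathbb ER(x)\le64c^4/(\varepsilon^3\varphi)$, a bound independent of $L$.

With (7), we obtain $\limsup_L\limsup_n\bar f_n(t)\le\psi_c(e^t)$. Since $\bar f_n\le32c^2/\varepsilon$, two applications of the reverse Fatou lemma give $\limsup_n n\mathbb E\widehat D_n^{\,c}\le\Lambda$.

**Step 5: conclusion.** Under the hypotheses of statement 1, the means $n\mathbb E\widehat D_n^{\,c}$ are bounded, so (8) forces $\Lambda<\infty$. Finally,

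$$\mathbb E|n\widehat D_n^{\,c}-\Lambda|=\big(n\mathbb E\widehat D_n^{\,c}-\Lambda\big)+2\,\mathbb E(\Lambda-n\widehat D_n^{\,c})_+ .$$

The first term has upper limit at most zero by Steps 1 and 4. The second tends to zero by (8). ∎

### C.4. Proof of Corollary 3.2

The pair is regular, and $S$ is an interval with $t_-<0<t_+$. If both strict inequalities hold, then $S$ is bounded, and Theorem 3.1(1) applies in each direction.

Suppose instead that $e^{t_+}\ge c_1$. If $c_1=\infty$, then $\int_Se^t\,dt=\infty$. If $c_1$ is finite, then $S$ contains a left neighborhood of $\log c_1$, where $\psi_{c_1}(e^t)$ is not integrable by Proposition 2.2. In both cases Theorem 3.1(2) applies. The other direction is symmetric.

Formula (2) follows from $\psi_\infty(e^t)+\psi_\infty(e^{-t})=\cosh t$. ∎

### C.5. Proof of Theorem 3.3

Put $\gamma=\kappa+2$, $\sigma=t_--1$ and $I=[\sigma,t_+]$. The positive constants $C,\delta$ and those implicit in $\asymp$ depend only on $Q$. Choose $w_0\in(0,1)$ such that $\varphi(t_+-w)\asymp w^{\kappa-1}$ for $0<w\le w_0$. Note that $c-e^{t_+-w}\asymp w$ for $0<w\le|I|$.

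**Step 1: the cost of a cut.** Let $0\le w<w'\le|I|$ with $w\le w_0/2$, and consider the interval $(t_+-w',t_+-w]$. Its $Q$-mass is $\asymp(w')^{\kappa-1}(w'-w)$, and its $(cQ-P)$-mass is $\asymp(w')^{\kappa}(w'-w)$. For $w'\le w_0$ this follows by integration. For $w'>w_0$ all these quantities are $\asymp1$.

Lemma B.4 with $\varepsilon\asymp w'$ therefore gives

$$\mathbb E\big(Z(t_+-w')-Z(t_+-w)\big)_+\le\frac C{w'}\exp\big(-\delta n(w')^{\gamma-1}(w'-w)\big). \tag{9}$$

Integrating (9) on both sides of a cut yields

$$\mathbb ER(t_+-w)\le\frac{C}{nw^\gamma}\qquad(0<w\le w_0/2). \tag{10}$$

The function $\mathbb EZ$ is nondecreasing. So for $w=0$, the left side of (9) is also at most the standard deviation of the increment, which is at most $C\sqrt{n(w')^\kappa}$. Using this bound for $w'\le n^{-1/\gamma}$ and (9) elsewhere gives $\mathbb ER(t_+)\le C$.

Since $dP/dQ$ is increasing, $P(\sigma,s]\le Q(\sigma,s]$ for all $s$. Lemma B.4 with $\varepsilon=c-1$ gives $\mathbb ER(\sigma)\le C$.

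**Step 2: blocks.** Fix $L>0$ and set $w_k=(kL/n)^{1/\gamma}$ for $k\ge1$. Let $k_n$ be the largest $k$ with $w_k\le(\log n)^{-1/2}$. Then $\log k_n\sim\log n$. Cut $I$ at the points $t_+-w_k$ for $1\le k\le k_n$, and write

$$J_k=[t_+-w_{k+1},\,t_+-w_k]\qquad(1\le k<k_n).$$

By (10), the total expected cost of the cuts is at most $(C/L)\log n$ for large $n$. On the leftmost piece, $c-e^t\ge\delta(\log n)^{-1/2}$. Lemmas B.1 and B.4 give $\mathbb EM\le C\sqrt{\log n}$ there.

On any piece $J$ with left endpoint $x$, the function $U(t)=Z(x)+\mathbb E[Z(t)-Z(x)]$ is nondecreasing. Hence

$$\|M_J\|_{L^2}\le C|J|\sqrt{nQ(J)} .$$

For the rightmost piece this is at most $C\sqrt L$. Since $|J_k|\asymp w_k/k$ and $nQ(J_k)\asymp L/w_k^2$, we also get

$$\|M_{J_k}\|_{L^2}\le C\sqrt L/k . \tag{11}$$

Put $\Sigma_n=\sum_{k<k_n}M_{J_k}$. Lemmas B.2 and B.3 now give

$$\mathbb E\big|n\widehat D_n^{\,c}-\Sigma_n\big|\le(C/L)\log n+o(\log n). \tag{12}$$

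**Step 3: the limit of the block sum.** The total variation distance between Binomial$(n,a)$ and Poisson$(na)$ is at most $a$ (Barbour & Hall, 1984). The union of the blocks has $P$-mass and $Q$-mass tending to zero. On this union we may therefore replace the samples by independent Poisson processes of intensities $nP$ and $nQ$, at total variation cost $o(1)$.

In the Poisson model the variables $M_{J_k}$ are independent and still satisfy (11). So $\operatorname{Var}\Sigma_n\le CL$.

Take any sequence of pairs $(n,k)$ with $k\to\infty$ and $k<k_n$. Along it,

$$w_k\to0,\qquad |J_k|\sim\frac{w_k}{\gamma k},\qquad nQ(J_k)\sim\frac{AL}{\gamma w_k^2}.$$

Uniformly on $J_k$ we also have $\varphi(t)\sim Aw_k^{\kappa-1}$ and $c-e^t\sim cw_k$. Consider the process

$$x\mapsto w_k\big[Z(t_+-w_{k+1}+x|J_k|)-Z(t_+-w_{k+1})\big],\qquad0\le x\le1 .$$

It has independent increments and jumps of size at most $cw_k\to0$. Its mean tends uniformly to $cALx/\gamma$, and its variance to $c(c+1)ALx/\gamma$. By the functional central limit theorem, it converges in law to

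$$(c+1)\,W(L'x),\qquad L'=\frac{cAL}{(c+1)\gamma}.$$

Rescaling, with uniform integrability supplied by (11), gives

$$k\,\mathbb EM_{J_k}\to\frac{(c+1)K(L')}{\gamma}.$$

Sum over $k$, using (11) for the first few terms, and apply the variance bound. This shows that $\Sigma_n/\log n\to(c+1)K(L')/\gamma$ in probability in the Poisson model, and hence in the original model. There $\Sigma_n/\log n$ is bounded in $L^2$ by (11), so the convergence holds in $L^1$.

Combine this with (12), let $L\to\infty$, and apply Lemma B.5. ∎

### C.6. Proof of Theorem 4.1

The first term of $\mathcal L_n$ integrates a bounded function against a product measure. Its derivative at zero is therefore

$$\mathbb E\Big[\Big(\bar u(X_1)+\sum_{j\le m}\bar v(Y_j)\Big)\min_{j\le n}|X_1-Y_j|\Big].$$

Use the representation behind (5), together with $\int\bar v\,dQ=0$. Then $n$ times this derivative equals $\frac12\int F_n(t)\,dt$, where, with $B=B(s,t)$,

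$$F_n(t)=n\int\Big[\bar u(s)(1-Q(B))^n-m\Big(\int_B\bar v\,dQ\Big)(1-Q(B))^{n-1}\Big]P(ds).$$

For $n\ge2$ and $0\le x\le1$ we have $nx(1-x)^{n-1}\le2e^{-nx/4}$. So the bracket is bounded in absolute value by a constant times $e^{-nQ(B)/4}$, and it vanishes when $Q(B)=1$. We can now argue as in Step 1 of Appendix C.3, using (6) with $\alpha=\frac14$. The functions $F_n$ are uniformly bounded almost everywhere, vanish outside a fixed bounded set, and tend to zero off $S$.

For almost every good $t$, the distribution functions of the signed measures $\bar uP$ and $\bar vQ$ have derivatives $\bar u(t)e^t\varphi$ and $\bar v(t)\varphi$. Substitute $s=t+x/n$. On $|x|\le L$, the rescaled measures $nP$ and $n\bar uP$ have bounded total variation and converge weakly to $e^t\varphi\,dx$ and $\bar u(t)e^t\varphi\,dx$. Uniformly on this range,

$$nQ(B)\to2\varphi|x|,\qquad n\int_B\bar v\,dQ\to2\bar v(t)\varphi|x| .$$

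By (6), the range $|x|>L$ contributes $O(e^{-\varphi L/4})$ in the limit. Therefore

$$F_n(t)\to\int_{\mathbb R}\big[\bar u(t)-2\lambda\bar v(t)\varphi|x|\big]e^{-2\varphi|x|}e^t\varphi\,dx=e^t\big(\bar u(t)-\lambda\bar v(t)\big).$$

Dominated convergence handles the first term of $\mathcal L_n$, and exchanging $p$ and $q$ handles the second. For the mixing path, substitute $\bar u=e^{-t}-1$ and $\bar v=e^t-1$. ∎

### C.7. Proof of Proposition 4.2

For statement 1, note that $\min_j|X_1-Y_j|\ge(X_1-\log\sum_je^{Y_j})_+$. The function $y\mapsto(x-\log y)_+$ is convex, and $\mathbb E\sum_je^{Y_j}=n$ by (1). Jensen's inequality gives

$$\mathbb E\widehat D_n^{\,\infty}\ge\mathbb E_p(g-\log n)_+\ge\mathbb E_p(1-ne^{-g})_+=(p-nq)_+(\mathcal X).$$

Now leave the mass $\min(p,nq)$ in place and move the rest into the spare capacity $(nq-p)_+$. This shows that $\mathcal D_W^{n-1}(p,q)\le\operatorname{diam}(\mathcal X)\,(p-nq)_+(\mathcal X)$. Add the two directions.

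For statement 2, put $b=1+\beta$, so that $S\subseteq[-\log b,\log b]$. In (5), $N(t)$ vanishes for $|t|>3\log b$. By (6), $\mathbb EN(t)\le2b$ for almost every $t$. Neither (5) nor (6) uses regularity. Hence $n\mathbb E\widehat D_n^{\,\infty}\le6b\log b$, and the same bound holds in the other direction. ∎
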